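# Subsystem Thermalization Implies Wishart Statistics on Random Sets of Fermionic Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kudler-Flam computed the relative entropy of Haar-random states and deduced subsystem eigenstate thermalization (sETH) from it. We prove a converse for fermions. Take a fixed number of orthonormal states of $N$ Majorana fermions, all of the same parity, and a subsystem of $N/2+O(1)$ uniformly random modes. Suppose that the states obey infinite-temperature sETH, with entropy deficit at most $(d_A/d_B)^{1-o(1)}$ and vanishing off-diagonal terms. Then, as $N\to\infty$, their reduced density matrices have the joint spectral distribution of independent Wishart matrices. The states may be deterministic. Page's formula follows. So does the relative entropy formula, as an equality if the logarithm is regulated and as a lower bound otherwise. With a few-body energy, an energy-resolved sETH forces a Gaussian ensemble with a variance profile instead. We verify the infinite-temperature hypothesis for the Brownian SYK model after time $O(\log N)$ and for eigenstates of shift-register circuits. For eigenstates of the SYK Hamiltonian, sETH remains an assumption.

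---

*Introduction.* Entanglement in a chaotic system is usually computed by replacing the state with a random vector. Kudler-Flam [1] extended Page's calculation [2] in this way to the relative entropy of two states on a subsystem $A$, obtaining

$$F(x)=1+\frac x2+\Big(\frac1x-1\Big)\log(1-x),\qquad x=\frac{d_A}{d_B}\le 1. \tag{1}$$

Related formulas appear in Refs. [3,4]. From (1) he deduced sETH [5] for fixed-area black hole states. He also found numerically that eigenstates of the Sachdev-Ye-Kitaev (SYK) model follow (1), and asked how far the formula describes real systems. An SYK Hamiltonian has only polynomially many parameters, so its eigenstates are far from Haar distributed. We would like to know which property of a state makes the random matrix calculation valid.

Earlier approaches take randomness, or control of high moments, as an input. The ergodic bipartition ansatz postulates Gaussian amplitudes [6], and sETH is derived from such postulates [4,7]. Page corrections have been obtained from higher-order versions of ETH [8], and the $k$th Rényi entropy from $k$-designs [9]. For fermions, rotational symmetry gives delocalization and a volume law for SYK eigenstates [10], and the entanglement produced by random rotations of modes has been studied numerically [11]. To our knowledge, the random matrix description has not been derived from thermalization.

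We do this for subsystems that consist of about half of the fermionic modes, chosen at random.

⋆ If the entropy deficit has the order of magnitude $d_A/d_B$ and the off-diagonal terms vanish, then the whole planar expansion of Ref. [1] holds. In particular, Haar values of the average purity, for the states and their superpositions, determine the limiting entanglement spectrum.

⋆ If an energy-resolved sETH holds, with a bounded thermal kernel, then the spectral predictions of the ergodic bipartition ansatz hold.

⋆ The infinite-temperature hypothesis follows from the usual ETH scaling for products of at most $0.15N$ fermions. This gives unconditional results for two kinds of dynamics.

All proofs are in the Supplemental Material.

*Thermal Mixed States.* Let $\gamma_1,\dots,\gamma_N$ be Majorana operators with $N=2n$ and $\gamma_i^2=1$. Write $\gamma(v)=\sum_i v^i\gamma_i$ for $v\in\mathbb R^N$, and let $\tau$ be the normalized trace. A subsystem is a subspace $A\subset\mathbb R^N$. We denote by $\mathcal E_A$ the trace-preserving conditional expectation onto the algebra generated by $\gamma(v)$, $v\in A$.

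Let $v_1,\dots,v_N$ be a Haar-random orthonormal basis. For a fixed integer $r$, put

$$A_r=\mathrm{span}(v_1,\dots,v_{n+r}),\qquad B_r=A_r^\perp,\qquad x=d_A/d_B=2^r .$$

Fix $K$. For each $n$, let $\psi_1,\dots,\psi_K$ be orthonormal states of the same fermion parity. They may be deterministic, or random and independent of the basis. Define

$$Z_r^{ab}=\mathcal E_{A_r}\big(2^n|\psi_a\rangle\langle\psi_b|\big). \tag{2}$$

When $n+r$ is even, this is $d_A\mathrm{Tr}_B|\psi_a\rangle\langle\psi_b|$, so $Z^{aa}_r$ is the reduced density matrix rescaled to have mean eigenvalue one. We use the norms $\|X\|_p=(\mathbb E\,\tau|X|^p)^{1/p}$ and write

$$D(Z\|Z')=\tau(Z\log Z-Z\log Z'-Z+Z'). \tag{3}$$

For $\tau Z=\tau Z'=1$ this is the usual relative entropy of the two states.

We say that the states *obey sETH* if, as $j\to\infty$,

$$\limsup_{n}\ \mathbb E\,D(Z^{aa}_{-j}\|1)\le 2^{-j+o(j)}, \tag{4a}$$

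$$\limsup_n\ \|Z^{ab}_{-j}\|_1\to0\qquad(a\ne b). \tag{4b}$$

These conditions concern only $d_A\ll d_B$, and they specify no constants.

For comparison, let $X_1,\dots,X_K$ be independent $d_A\times d_B$ matrices with independent complex Gaussian entries of variance $1/d_B$. The *Gaussian value* of a quantity is its large-dimension limit, at fixed $x$, when $Z^{ab}$ is replaced by $X_aX_b^\dagger$. We call the states *Wishart* if the following hold for every $r$ and every $M>(1+\sqrt x)^2$, where $\pi_a=\mathbf 1[Z_r^{aa}\le M]$.

1. $\|Z_r^{ab}-\pi_aZ_r^{ab}\pi_b\|_1\to0$.
2. The normalized trace of every polynomial in the matrices $\pi_aZ_r^{ab}\pi_b$ converges in probability to its Gaussian value.
3. $\tau(Z_r^{aa}\log Z_r^{aa})$ converges in mean to its Gaussian value.

Thus, after a part of vanishing weight is discarded, all mixed moments are given by planar diagrams. The third condition is Page's formula.

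**Theorem 1.** *The states obey sETH if and only if they are Wishart. In that case, for $r\le0$ and $a\neq b$,*

$$\lim_{\eta\downarrow0}\ \limsup_n\ \mathbb E\,\big|D\big(Z_r^{aa}\,\big\|\,(1-\eta)Z_r^{bb}+\eta\big)-F(x)\big|=0, \tag{5}$$

*and $D(Z_r^{aa}\|Z_r^{bb})\ge F(x)-o(1)$ in probability.*

The continuous family of subsystems is essential. Random stabilizer states have the Haar average purity, so they satisfy (4) even on subsets of the original $\gamma_i$. On those subsets their spectra are flat. On a random subspace, Theorem 1 shows that their spectra follow the Marchenko-Pastur law.

The proof has three steps. First, (4a) implies that a single random Majorana operator completely thermalizes the state of $A$, even when $A$ is larger than half of the system. Second, we extend this property to products of density matrices. Its failure in degree $m$ is at most $O(x^{m-1})$ for large $x$. Relative to that bound, the failure shrinks by a factor $3/4$ whenever one mode is traced out. We may start at arbitrarily large $x$, so the failure is zero. Third, the extended property makes a random mode freely independent of the density matrices. Tracing out a mode then rescales their free cumulants, and purity of the global state fixes the constants.

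*Conserved Energy.* Energy conservation makes the thermal state of $A$ differ from the maximally mixed state, even in the middle of the spectrum. Let $H$ be an even Hermitian polynomial in the $\gamma_i$ of degree at most a fixed $q$, with $\|H\|_2$ bounded. It may be random jointly with the states, and is independent of the basis. Put $h_A=\mathcal E_A(H)$, and assume that the spectral distribution of $h_{A_0}$ converges weakly in probability to a probability measure $\mu$.

Let $s(E,E')$ be a continuous symmetric kernel with $0\le s\le L$. It plays the role of the thermal joint density of the two subsystem energies with respect to $\mu\otimes\mu$. Write

$$(Sg)(E)=\int s(E,E')g(E')\,d\mu(E'),\qquad \omega=S1 .$$

For $g$ in the space $C_b$ of bounded continuous functions, define

$$Z_r^{ab}[g]=\mathcal E_{A_r}\big(2^n g(h_{B_r})|\psi_a\rangle\langle\psi_b|\big). \tag{6}$$

The *energy-resolved sETH* requires that, as $j\to\infty$,

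$$\limsup_n\ \mathbb E\,D\big(Z^{aa}_{-j}\,\big\|\,\omega(h_{A_{-j}})\big)\le\varepsilon_j=2^{-j+o(j)}, \tag{7a}$$

$$\limsup_n\ \big\|Z^{ab}_{-j}[g]-\delta_{ab}(Sg)(h_{A_{-j}})\big\|_1\to0\quad\text{for all }g\in C_b . \tag{7b}$$

Condition (7b) says that $A$ still looks thermal to an observer who is told the energy of $B$.

**Theorem 2.** *Assume (7). Then the states are Wishart, with $M>L(1+\sqrt x)^2$ and with Gaussian matrices whose entries have variances $s(E_i,E'_k)/d_B$. Here the $E_i$ and $E'_k$ are independent samples from $\mu$, shared by all the $X_a$. For each $\eta\in(0,1)$, the regulated relative entropy in (5) converges in mean to its Gaussian value.*

*Eigenstate Thermalization.* We return to the maximally mixed reference state. Let $\gamma_I=\prod_{i\in I}\gamma_i$, and let $w_k^{ab}$ be the average of $\mathbb E|\langle\psi_a|\gamma_I|\psi_b\rangle|^2$ over sets with $|I|=k$.

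**Theorem 3.** *The states obey (4), and hence are Wishart, if*

$$\sum_{a,b}\ \sum_{1\le k\le 0.3n}\binom nk w_k^{ab}\to0. \tag{8}$$

*In particular, it suffices that $w_k^{ab}\le2^{-0.89n}$ for $1\le k\le0.15N$.*

The ETH ansatz without conservation laws predicts $w_k\sim2^{-n}$, which is more than enough. Longer strings are controlled by the duality of weight enumerators [13]. Zhang, Han and Zhang [14] combined this duality with random deletions of qubits to find the minimal average purity, and our argument is of the same kind.

Theorem 3 applies to explicit states. Identify a parity sector with $n-1$ qubits, so that even strings act as Pauli operators, and label the computational basis by the field of order $Q=2^{n-1}$. Multiplication by a primitive element is a shift-register circuit, for which Ippoliti and Long proved ETH [15]. The nontrivial multiplicative characters form $Q-2$ orthogonal eigenstates of this circuit. By Weil's bound for mixed character sums [16], a nonidentity Pauli operator has matrix elements of modulus at most $2\sqrt Q/(Q-1)$ between them. Any $K$ of these eigenstates are therefore Wishart.

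*Models of Black Holes.* The Brownian SYK model [17] is the Stratonovich evolution

$$d\psi=-i\sum_{|I|=4}\gamma_I\psi\circ dB_I,\qquad \mathbb E B_I(t)^2=\frac{t}{4\binom{N-1}{3}}, \tag{9}$$

with independent Brownian motions $B_I$.

**Theorem 4.** *Evolve any $K$ orthonormal states of equal parity by (9), with the same noise. At any times $t=t(N)\ge200\log N$, the evolved states are Wishart on the random subsystems $A_r$, and (5) holds.*

Jian and Swingle [12] found the time scale $\log N$ for the saturation of Rényi entropies by a saddle-point analysis. Our proof uses only the two-replica Markov chain of string lengths, in the spirit of Ref. [18]. Theorem 1 supplies all higher moments.

For the time-independent SYK model, the law of $H$ is invariant under rotations of the modes. Choose eigenstates of one parity by their position in the spectrum, uniformly within degenerate levels. A fixed subsystem then has the same statistics as a random one, so our theorems concern the subsystems used in numerics. If $H$ has degree $q$ and unit variance, then $\mu$ is Gaussian with variance $2^{-q}$ [19]. At a fixed energy $E_0$, the microcanonical ensemble suggests the kernel

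$$s(E,E')=\frac{G_{1-2^{1-q}}(E_0-E-E')}{G_1(E_0)},$$

where $G_c$ is the centered Gaussian density of variance $c$. If the eigenstates satisfy (7) with this kernel, Theorem 2 determines their entanglement spectra and regulated relative entropies. The kernel is nearly constant on the bulk of $\mu$ when $2^{-q}$ is small. This gives a conditional explanation of the numerical agreement in Ref. [1].

*Discussion.* Several questions remain. (i) We have not proved (7) for the SYK Hamiltonian. (ii) We do not control a vanishing fraction of extremely small eigenvalues, so we do not know whether the regulator in (5) can be removed. (iii) We do not know whether the rate in (4a) is needed, or whether convergence to zero suffices. (iv) Spatial regions of spin chains and holographic theories are not covered. The stabilizer example shows that a theorem for them needs an input beyond sETH.

---

## Supplemental Material

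### I. Preliminaries

Sections I–VI prove Theorem 2. The forward implication of Theorem 1 is the case $H=0$, $s=1$, where (7b) for $a=b$ follows from (4a) by Pinsker's inequality.

It suffices to prove convergence along each free ultrafilter on the integers $n$. We fix one, and $\lim$ and $o(1)$ refer to it unless another variable is indicated. The parity of $n$ is then fixed. Call $r$ *admissible* if $n+r$ is even.

For admissible $r$, the Hilbert space is $\mathcal H_A\otimes\mathcal H_B$. The algebra of $A=A_r$ acts on the first factor, and even operators of $B=B_r$ act on the second. Write $\psi_a=d_B^{-1/2}\sum_iV_a|i\rangle\otimes|i\rangle$. Then

$$Z_r^{ab}[g]=x\,V_a\,g(h_B)^TV_b^\dagger,\qquad \mathcal E_B\big(2^nf(h_A)|\psi_a\rangle\langle\psi_b|\big)=\big(V_b^\dagger f(h_A)V_a\big)^T. \tag{S1}$$

The subspace $B_r$ has the same law as $A_{-r}$.

Let $\alpha$ be conjugation by fermion parity. For a unit vector $v$, the automorphism $J_v(X)=\gamma(v)\alpha(X)\gamma(v)$ reverses the mode $v$ and fixes all orthogonal modes. Hence $(1+J_v)/2$ traces out $v$. Define

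$$\Phi(X)=\frac1n\sum_{i\le n}\gamma(v_i)X\gamma(v_i),\qquad \Psi=\Phi\alpha=\frac1n\sum_{i\le n}J_{v_i}.$$

Both maps are unital, completely positive and self-adjoint on $L^2$. They commute with every $J_{v_i}$ and every $\mathcal E_{A_r}$.

Given $H$, the states and the spaces $A_r,A_{r+1},\dots$, the vectors $v_1,\dots,v_{n+r}$ form a Haar basis of $A_r$. Up to $O(1/n)$ on every $L^p$, the map $\Phi$ equals the average over this basis, which depends only on $A_r$. We refer to these two facts as *exchangeability*.

Exchangeability gives $\|h_{A_r}-h_{A_{r-1}}\|_2^2\le q\|H\|_2^2/(n+r)$. Consequently $\|f(h_{A_r})-f(h_{A_{r-1}})\|_2\to0$ for Lipschitz $f$, and by tightness for all $f\in C_b$. The same holds for $B_r$. We abbreviate $f(h_{A_r})$ to $f$. Since $h_{A_{r-1}}$ commutes with $\gamma(v_{n+r})$, exchangeability also gives $\|[f,\gamma(v_i)]\|_2\to0$, uniformly in $i\le n+r$.

For positive matrices $Z,Z'$ with eigenpairs $(z_i,u_i)$ and $(z'_k,u'_k)$, consider the Nussbaum-Szkoła measure [20]

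$$\nu=2^{-n}\sum_{i,k}|\langle u_i|u_k'\rangle|^2\,\delta_{(z_i,z'_k)} .$$

Then $D(Z\|Z')=\int(z\log(z/z')-z+z')\,d\nu$. If $Z'\le L$, scalar inequalities give a constant $M_0=M_0(L)\ge2$ such that

$$\tau(\sqrt Z-\sqrt{Z'})^2\le D(Z\|Z'),\qquad \tau\big(Z\log(1+Z)\mathbf 1[Z>M_0]\big)\le2D(Z\|Z'). \tag{S2}$$

Write $Z_r=Z_r^{aa}$. For $-j\le r$ we have $Z_r\le2^{r+j}Z_{-j}$. For $M\geq 2^{r+j}$, operator monotonicity of the logarithm and (S2) give

$$\lim\mathbb E\tau\, Z_r\log\Big(1+\frac{Z_r}M\Big)\le\lim\mathbb E\tau\, Z_{-j}\log\Big(1+\frac{2^{r+j}Z_{-j}}M\Big)\le\frac{2^{r+j}M_0}{M}+2\varepsilon_j. \tag{S3}$$

Letting $M\to\infty$ and then $j\to\infty$ shows that $Z_r\log(1+Z_r)$ is uniformly integrable.

Finally, put $G=g(h_{B_r})-g(h_{B_{r-1}})$. It is bounded and tends to zero in $L^2$. The density of $\psi_a$ on $B_{r-1}$ is uniformly integrable, so $\mathbb E\|G\psi_a\|^2\to0$. Therefore

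$$\big\|\mathcal E_{A_{r-1}}Z_r^{ab}[g]-Z_{r-1}^{ab}[g]\big\|_1\to0. \tag{S4}$$

### II. One random mode thermalizes the state

**Lemma 1.** *For every $r$, $\lim\|\Phi(Z_r)-\omega\|_1=0$.*

*Proof.* Take a large admissible $j$ and use (S1) at level $j$. Put

$$G=V^\dagger V,\qquad Q=\mathbf 1[G\le M_0],\qquad Y=2^jVQV^\dagger .$$

Then $Y\le Z_j$ and $Y\le2^jM_0$. By (S2), $\lim\|Z_j-Y\|_1\le2\varepsilon_j$.

Let $\sigma=i\gamma(v_1)\gamma(v_2)$ and $z=V^\dagger\sigma V$. The space $B_j\oplus\mathrm{span}(v_1,v_2)$ has the law of $A_{2-j}$, so (7a) applies to it. Restrict to the subalgebra generated by $\sigma$ and the even operators of $B_j$. The state has density $(G\pm z)^T$ on the sector $\sigma=\pm1$, and the reference density is $\omega(h_{B_j})+o(1)$ in $L^1$.

Put $y_\pm=\sqrt{G\pm z}$. Monotonicity of $D$, the first bound in (S2) and the Powers-Størmer inequality $\|\sqrt X-\sqrt{X'}\|_2^2\le\|X-X'\|_1$ give

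$$\lim\|y_+-y_-\|_2^2\le4\varepsilon_{j-2}.$$

We have $2z=y_+(y_+-y_-)+(y_+-y_-)y_-$. Also $G\pm z\le2G$, so $\|y_\pm Q\|_\infty^2\le2M_0$. Hence $\lim\|QzQ\|_2^2\le8M_0\varepsilon_{j-2}$.

Expand $\|\Phi(Y)\|_2^2$ as a double sum over modes. The diagonal terms contribute $O(1/n)$, so

$$\lim\|\Phi(Y)\|_2^2=\lim\mathbb E\tau(Y\sigma Y\sigma)=2^j\lim\|QzQ\|_2^2\le2^{o(j)}. \tag{S5}$$

For $l\le j$, let $Y_l=\mathcal E_{A_l}Y$, $U_l=\Phi(Y_l)$ and $\beta_l=\lim\|U_l-U_{l-1}\|_1$. By exchangeability, $\beta_l=\frac12\lim\|(1-J_{v_1})U_l\|_1$. Since $U_{l-1}=\mathcal E_{A_{l-1}}U_l$, it follows that $\beta_{l-1}\le\beta_l$. Pinsker's inequality gives

$$\beta_l^2\le2\lim\mathbb E\tau\big(U_l\log U_l-U_{l-1}\log U_{l-1}\big).$$

Sum over $r<l\le j$. At the lower end, $u\log u\ge-1/e$. At the upper end, Jensen's inequality and $\mathbb E\tau U_j\le1$ give $\mathbb E\tau\, U_j\log U_j\le\log^+\|U_j\|_2^2+1/e$. Thus (S5) yields $(j-r)\beta_r^2=o(j)$.

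Letting $j\to\infty$, we obtain $\lim\|\Phi(Z_r)-\Phi(Z_{r-1})\|_1=0$ for every $r$. Now let $r\to-\infty$ and use (7b) with $g=1$. ∎

The hypothesis gives no direct control of moments. Lemma 1 provides it.

**Lemma 2.** *For every $r$ and even $p\geq 2$, $\ \sup_M\lim\mathbb E\tau\min(Z_r,M)^p<\infty$.*

*Proof.* Keep $Y_l$ as above. Since $Y_l\le Z_l$ and $Y_l\le2^jM_0$, Lemma 1 implies that $(\Phi(Y_l)-L)_+\to0$ in $L^1$, and hence in every $L^p$.

Put $\theta=\gamma(v_{n+l})$ and $w=Y_l^{1/2}\theta Y_l^{1/2}$. The matrix $2Y_{l-1}=Y_l+\theta Y_l\theta$ has the same nonzero spectrum as $(Y_l+w)\oplus(Y_l-w)$. Therefore

$$\|Y_{l-1}\|_p\le2^{1/p-1}\big(\|Y_l\|_p+\|w\|_p\big).$$

For Hermitian $b_i$ and independent standard Gaussians $g_i$, the noncommutative Khintchine inequality [21] states that

$$\mathbb E\tau\Big(\sum_i g_ib_i\Big)^p\le(p-1)!!\ \tau\Big(\sum_i b_i^2\Big)^{p/2}.$$

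Replacing the unit vector $v_{n+l}$ by a Gaussian vector in $A_l$ of mean square length one can only increase $\|w\|_p$. Hence

$$\|w\|_p\le\sqrt p\,\big\|Y_l^{1/2}\Phi(Y_l)Y_l^{1/2}\big\|_{p/2}^{1/2}+o(1)\le\sqrt{pL}\,\big(\mathbb E\tau Y_l^{p/2}\big)^{1/p}+o(1).$$

As $\mathbb E\tau Y_l\le1$, Hölder's inequality bounds $\mathbb E\tau Y_l^{p/2}$ by $(\mathbb E\tau Y_l^p)^{(p/2-1)/(p-1)}$. The numbers $a_l=2^{-l(1-1/p)}\lim\|Y_l\|_p$ therefore satisfy

$$a_j\le M_0,\qquad 1+a_{l-1}\le(1+a_l)\big(1+\sqrt{pL}\,2^{-l/2}\big).$$

So $a_r$ is bounded uniformly in $j$. For fixed $M$, the function $\min(z,M)^p$ is Lipschitz, and $\lim\|Z_r-Y_r\|_1\le2\varepsilon_j$. Let $j\to\infty$. ∎

### III. The limit algebra

By Lemma 2 and a diagonal argument, there are cutoffs $M_n\to\infty$ such that $Z_r^{aa}\tilde\pi_a$ is bounded in every $L^p$, where $\tilde\pi_a=\mathbf 1[Z_r^{aa}\le M_n]$. By the Cauchy-Schwarz inequality, the block matrix

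$$\begin{pmatrix}\|g\|_\infty Z_r^{aa}&Z_r^{ab}[g]\\ Z_r^{ab}[g]^\dagger&\|g\|_\infty Z_r^{bb}\end{pmatrix} \tag{S6}$$

is positive. Hence $\tilde\pi_aZ_r^{ab}[g]\tilde\pi_b$ is also bounded in every $L^p$. By (S3), it differs from $Z_r^{ab}[g]$ by $o(1)$ in $L^1$.

We pass to the tracial ultraproduct, with trace $\varphi=\lim\mathbb E\tau$. Sequences bounded in every $L^p$, $p<\infty$, define elements of its algebra $\bigcap_pL^p$. Until Section VI, $Z_r^{ab}[g]$ denotes the element defined by the truncated matrices. We call it a *letter* of level $r$. Letters are even, and (S4) becomes

$$Z_{r-1}^{ab}[g]=\tfrac12\big(Z_r^{ab}[g]+\theta Z_r^{ab}[g]\theta\big),\qquad\theta=\gamma(v_{n+r}). \tag{S7}$$

In particular, the $L^p$ norms of letters do not increase as $r$ decreases. We also have

$$\Phi(Z_r^{ab}[g])=\delta_{ab}Sg. \tag{S8}$$

Indeed, (S6) and Lemma 1 bound the left side by $L\|g\|_\infty$ in operator norm. Its increments in $r$ are orthogonal by (S7), so their $L^2$ norms tend to zero as $r\to\infty$. These norms are nondecreasing in $r$, by the argument used for $\beta_l$. Hence they all vanish, and (7b) identifies the constant value.

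Let $\mathcal B=\bigcap_pL^p(\mu)$, embedded by $f\mapsto f(h_A)$. Call $\gamma(v_1),\gamma(v_2),\dots$ the *probes*, and let $\mathcal C$ be the algebra generated by them and $\mathcal B$. The probes commute with $\mathcal B$, and nontrivial monomials in them are orthogonal to $\mathcal B$. The map $\Psi$ commutes with left and right multiplication by $\mathcal C$. We write $\mathcal E_{\mathcal B}$ and $\mathcal E_{\mathcal C}$ for the conditional expectations. By exchangeability, $\theta$ may be used as an additional probe in any statement about level $r$.

Let $X$ be an expression built from letters of one level and elements of $\mathcal C$, using sums, products and $\Phi$. Let $\chi$ be a probe and $\chi'$ an unused probe. Let $\partial X$ be the sum, over the occurrences of $\chi$ in $X$, of the expression with that occurrence replaced by $\chi'$. Then

$$\varphi(\chi X)=\varphi(\chi'\,\partial X),\qquad\varphi(\chi'X_1\chi'X_2)=\varphi(\Phi(X_1)X_2), \tag{S9}$$

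where $X_1,X_2$ are such expressions not containing $\chi'$.

To prove (S9), replace the finitely many probe vectors by independent Gaussian vectors in $A_r$ of mean square length one. The Gram-Schmidt coupling changes each probe by $o(1)$ in every $L^p$. The letters and $\mathcal B$ do not depend on these vectors, and neither does $\Phi$, up to $O(1/n)$. The first identity is now Gaussian integration by parts, and the second is the average over $\chi'$.

A *word of degree $m$* is a product of $m$ letters of one level and any elements of $\mathcal C$. We will prove the following statement for all $m$.

> $(\mathrm I_m)$: At every level, each word $W$ of degree at most $m$ satisfies $\Psi(W)=\mathcal E_{\mathcal C}(W)$.

The right side belongs to $\mathcal C$, since the symmetries $v_i\mapsto-v_i$ show that it involves only the probes in $W$. Equation (S8) gives $(\mathrm I_1)$.

### IV. Planar diagrams from mixing

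We first recall the limit of the Gaussian model, which is an operator-valued circular system [22,23]. Its Fock space is spanned by tensors whose entries alternate between $\mathcal C$ and $C_b$ and end in $\mathcal C$. Each tensor sign carries a label $a\le K$, and the number of tensor signs is the *length*. Both algebras act on the first entry.

The operator $\ell_a$ prepends $1\in C_b$, with label $a$, to a tensor that begins in $\mathcal C$. The operator $\ell'_a$ prepends $1\in\mathcal C$ to a tensor that begins in $C_b$. Different lengths are orthogonal, length zero is $L^2(\mathcal C)$, and the inner product is fixed by

$$\ell_a^\dagger g\,\ell_b=\delta_{ab}Sg,\qquad \ell_a'^\dagger R\,\ell'_b=\delta_{ab}S\mathcal E_{\mathcal B}R .$$

Put $X_a=\ell_a^\dagger+\sqrt x\,\ell'_a$ and represent $Z^{ab}[g]$ by $X_agX_b^\dagger$. Expectations in the vacuum $1\in\mathcal C$ are sums over non-crossing pairings. By Wick's theorem, they include the limiting moments of the Gaussian matrices in Theorem 2.

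The bijection between non-crossing pairings of $2k$ points and non-crossing partitions of $k$ points gives the $\mathcal C$-valued free cumulants

$$\kappa_k\big(Z^{a_1b_1}[g_1]R_1,\dots,Z^{a_kb_k}[g_k]\big)=x^{k-1}\,\delta_{b_1a_2}\cdots\delta_{b_ka_1}\ S\Big(\prod_{i\le k}g_i\prod_{i<k}S\mathcal E_{\mathcal B}R_i\Big). \tag{S10}$$

We use two standard facts. First, if $\mathcal C$-valued cumulants lie in $\mathcal B$ and depend on the $R_i$ only through $\mathcal E_{\mathcal B}R_i$, then the variables are free from $\mathcal C$ over $\mathcal B$ and have the same $\mathcal B$-valued cumulants [24]. Second, $\mathcal B$-valued cumulants add for sums of families that are free over $\mathcal B$ [22].

**Lemma 3.** *Let $m\ge2$ and assume $(\mathrm I_{m-1})$. Then every word of degree at most $2m-1$ has the same trace as in the Gaussian model.*

*Proof.* We first show that the letters are free from $\mathcal C$ over $\mathcal B$ up to this degree. Consider a product that alternates between nontrivial probe monomials $R_i$ and polynomials $P_i$ in the letters and $\mathcal B$ with $\mathcal E_{\mathcal B}P_i=0$. Suppose that its total degree is at most $2m-1$. We show by induction on the number of factors that $\mathcal E_{\mathcal B}$ annihilates it.

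This is clear for one factor. With more factors, an element of $\mathcal B$ can be absorbed into some $P_i$, so it suffices to show that the trace vanishes. If the number of factors is odd, merge the first and last factors by cyclicity and split off the $\mathcal B$-part of their product. This leaves shorter alternating products.

If the number of factors is even, the trace has the form $\varphi(R_1P_1\cdots R_lP_l)$, with $R_1=\chi R_1'$ for some probe $\chi$. By (S9), it is a sum over the indices $i\ge2$ for which $R_i=\pm\chi R_i'$. The terms are

$$\pm\varphi(\Phi(W_1)W_2)=\pm\varphi(W_1\Phi(W_2)),\qquad W_1=R_1'P_1\cdots P_{i-1},\quad W_2=R_i'P_i\cdots P_l .$$

One of $W_1,W_2$ has degree at most $m-1$, and $\Phi$ acts on it as $\alpha\mathcal E_{\mathcal C}$. The coefficients of this conditional expectation, in the basis of probe monomials, are $\mathcal B$-expectations of shorter alternating products. They vanish, which completes the induction.

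Apply this result with the probe $\theta$. Up to degree $2m-1$, the letters and their conjugates by $\theta$ are identically distributed families that are free over $\mathcal B$. By (S7), lowering $r$ by one multiplies each $\mathcal B$-valued cumulant of order $k\le2m-1$ by $2^{1-k}$. Such a cumulant therefore equals $x^{k-1}c$, where $c\in\mathcal B$ does not depend on $r$.

In the moment-cumulant formula, a partition with $b$ blocks contributes a multiple of $x^{k-b}$. For $f_1,\dots,f_k\in C_b$, the cumulant with insertions $f_1,\dots,f_{k-1}$ is thus determined by

$$\int cf_k\,d\mu=\lim_{r\to\infty}x^{1-k}\varphi\Big(\prod_{i\le k}Z_r^{a_ib_i}[g_i]f_i\Big).$$

Take $r\ge0$ admissible and put $\tilde V_a=\tilde\pi_aV_a=V_a\mathbf 1[V_a^\dagger V_a\le M_n/x]$. By (S1), the expression under the limit equals

$$\lim\mathbb E\tau\prod_{i\le k}g_i(h_B)^T\,\tilde V_{b_i}^\dagger f_i\tilde V_{a_{i+1}},\qquad a_{k+1}=a_1 .$$

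The projections $\mathbf 1[V_a^\dagger V_a\le M_n/x]$ have trace $1-o(1)$. By (S1) and (7b), the limiting $L^1$ distance between $\tilde V_b^\dagger f\tilde V_a$ and $\delta_{ab}(Sf)(h_B)^T$ tends to zero as $r\to\infty$. The limiting $L^p$ norm of $\tilde V_b^\dagger f\tilde V_a$ is at most

$$\|f\|_\infty\max_a\|Z_{-r}^{aa}\|_p\le\|f\|_\infty\max_a\|Z_0^{aa}\|_p .$$

By interpolation, the distance tends to zero in every $L^p$. Hence

$$\int cf_k\,d\mu=\delta_{b_1a_2}\cdots\delta_{b_ka_1}\int\prod_{i\le k}g_i\,Sf_i\ d\mu .$$

Since $s$ is symmetric and $C_b$ is dense in each $L^p(\mu)$, this is (S10). These cumulants and freeness from $\mathcal C$ determine all traces up to degree $2m-1$. ∎

### V. The contraction

We now deduce $(\mathrm I_m)$ from $(\mathrm I_{m-1})$, for $m\ge2$. Let

$$\Delta=\Psi-\mathcal E_{\mathcal C}=(1-\mathcal E_{\mathcal C})\Psi .$$

Fix labels $a_i,b_i$ and functions $g_i$, and write $Z_{r,i}=Z_r^{a_ib_i}[g_i]$. Define a linear map on $\mathcal C^{\otimes(m-1)}$ by

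$$W_r(R_1\otimes\cdots\otimes R_{m-1})=Z_{r,1}R_1Z_{r,2}\cdots R_{m-1}Z_{r,m}.$$

We give its domain the Hilbert tensor norm. Since $\Delta$ commutes with multiplication by $\mathcal C$ on both sides, it suffices to show that $\Delta W_r=0$.

**Lemma 4.** *For admissible $r\ge0$,*

$$\|\Delta W_r(\xi)\|_2^2\le C\,2^{r(m-1)}\|\xi\|^2,$$

*where $C$ is independent of $r$ and $\xi$.*

*Proof.* In the Gaussian model, write $W_r(\xi)=X_{a_1}\Gamma$, where $\Gamma$ has $2m-1$ factors $X$ or $X^\dagger$. Apply $\Gamma$ to the vacuum. The component of length $2m-1$ is $x^{(m-1)/2}$ times the tensor formed from $\xi$ and the $g_i$. Since $s\le L$, its squared norm is at most

$$x^{m-1}L^{2m-1}\prod_i\|g_i\|_\infty^2\,\|\xi\|^2. \tag{S11}$$

Each elementary tensor of length $l$ is the longest component produced from the vacuum by some product with $l$ factors $X$ or $X^\dagger$. By downward induction on $l$, we can subtract shorter products from $\Gamma$ so as to cancel all its other components. Call the result $\Gamma_0$. The vacuum expectation of $\Gamma_0^\dagger\Gamma_0$ is then at most (S11).

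Now substitute $\sqrt x\,\tilde V_a$ for $X_a$, as in (S1). The difference $W_r(\xi)-X_{a_1}\Gamma_0$ has degree at most $m-1$, so $\Delta$ annihilates it. The element $\Gamma_0^\dagger\Gamma_0$ has degree at most $2m-1$, so Lemma 3 bounds its trace by (S11). For any bounded $T$, the Cauchy-Schwarz inequality gives

$$\big|\varphi\big(T^\dagger\Phi(X_{a_1}\Gamma_0)\big)\big|^2\le\varphi\big(T^\dagger\Phi(Z_r^{a_1a_1})T\big)\,\varphi(\Gamma_0^\dagger\Gamma_0)\le L\|T\|_2^2\,\varphi(\Gamma_0^\dagger\Gamma_0).$$

Since $\|\Delta X\|_2\le\|\Phi X\|_2$ for all $X$, the lemma follows. ∎

Fix $r$ and adjoin $\theta=\gamma(v_{n+r})$ to the probes. Let $\mathcal D$ be the closed span in $L^2$ of the elements $\Psi^k\Delta W$. Here $k\ge0$, and $W$ is a word of level $r$ and degree $m$ that begins and ends with a letter. The space $\mathcal D$ is orthogonal to $\mathcal C$ and invariant under $\alpha$, $\Psi$ and adjoints. Its elements may depend on $\theta$. The next lemma shows that, in three particular traces, this dependence has no effect.

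**Lemma 5.** *For $T,T'\in\mathcal D$,*

$$\varphi(\theta TT')=0,\qquad\varphi(T\theta T')=0,\qquad\varphi(\theta T\theta T')=\varphi(\Phi(T)T').$$

*Proof.* By linearity and continuity, we may take $T=\Phi^k(W)-R$ with $k\ge1$ and $R=\mathcal E_{\mathcal C}\Phi^k(W)$, and similarly for $T'$. Let $\partial$ replace $\theta$ by an unused probe $\chi'$. We claim that there are $C_1,C_2\in\mathcal C$ such that

$$\varphi(\chi'(\partial T)X)=\varphi(C_1X),\qquad\varphi((\partial T)\chi'X)=\varphi(C_2X) \tag{S12}$$

for every expression $X$ not containing $\chi'$.

Each occurrence of $\theta$ in $W$ gives a factorization $W=W_1\theta W_2$. Both factors contain a letter, so both have degree at most $m-1$. Left multiplication by $\chi'$ anticommutes with $\Phi$, so (S9) gives

$$\varphi\big(\chi'\Phi^k(W_1\chi'W_2)X\big)=(-1)^k\varphi\big(\Phi^k(\Phi(W_1)W_2)\,X\big).$$

By $(\mathrm I_{m-1})$, first $\Phi(W_1)$ and then $\Phi^k(\Phi(W_1)W_2)$ belong to $\mathcal C$. Occurrences of $\theta$ in $R$ also contribute elements of $\mathcal C$. This proves the first identity in (S12), and the second follows by taking adjoints.

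Integration by parts now gives

$$\varphi(\theta TT')=\varphi(\chi'(\partial T)T')+\varphi((\partial T')\chi'T).$$

Both terms vanish, by (S12) and $\mathcal D\perp\mathcal C$. The second assertion follows by cyclicity. For the third,

$$\varphi(\theta T\theta T')=\varphi(\chi'(\partial T)\theta T')+\varphi(\chi'T\chi'T')+\varphi((\partial T')\chi'T\theta).$$

The outer terms vanish for the same reason, since $\theta\in\mathcal C$. The middle term equals $\varphi(\Phi(T)T')$. ∎

Let $\Pi$ be the spectral projection of $\Psi$ onto either $[0,1]$ or $[-1,0)$, and put

$$c_r=\sup_{\|\xi\|\le1}\|\Pi\Delta W_r(\xi)\|_2^2 .$$

By exchangeability, allowing $\xi$ to contain $\theta$ does not change $c_r$.

**Lemma 6.** $\ c_{r-1}\le\frac34\,2^{1-m}c_r$.

*Proof.* Write $J=J_{v_{n+r}}$, and let $\xi$ be a unit vector not containing $\theta$. Insert (S7) into $W_{r-1}(\xi)$. The $2^m$ terms are indexed by $\epsilon\in\{0,1\}^m$, with the $i$th letter conjugated by $\theta^{\epsilon_i}$. The automorphism $J$ exchanges $\epsilon$ with its complement. Sorting the terms with $\epsilon_m=0$ by the value of $\epsilon_1$ gives

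$$W_{r-1}(\xi)=2^{-m}(1+J)\big(W_r(\xi_0)+\theta W_r(\xi_1)\big).$$

Here $\xi_e$ is a sum over the $2^{m-2}$ strings with $\epsilon_1=e$ and $\epsilon_m=0$. Each summand is obtained from $\xi$ by applying $R\mapsto\theta^{\epsilon_i}R\,\theta^{\epsilon_{i+1}}$ in the $i$th tensor factor. Different summands contain $\theta$ in different sets of factors, so they are orthogonal. Hence $\|\xi_e\|^2=2^{m-2}$.

The left side is $J$-invariant, so adjoining $\theta$ does not change its image under $\Delta$. The vectors $T_e=\Pi\Delta W_r(\xi_e)$ lie in $\mathcal D$ and satisfy $\|T_e\|_2^2\le2^{m-2}c_r$. We have

$$\|\Pi\Delta W_{r-1}(\xi)\|_2^2=2\cdot4^{-m}\big\langle T_0+\theta T_1,(1+J)(T_0+\theta T_1)\big\rangle .$$

Note that $J(\theta T_1)=-\theta JT_1=-\alpha(T_1)\theta$. By Lemma 5, the cross terms vanish and $\langle T_e,JT_e\rangle=\langle T_e,\Psi T_e\rangle$. The right side is therefore

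$$2\cdot4^{-m}\big(\langle T_0,(1+\Psi)T_0\rangle+\langle T_1,(1-\Psi)T_1\rangle\big).$$

On the range of $\Pi$, one of the operators $1\pm\Psi$ is at most $1$ and the other is at most $2$. The expression is at most $2\cdot4^{-m}\cdot3\cdot2^{m-2}c_r=\frac34\,2^{1-m}c_r$. ∎

Whenever $r+l\geq 0$ is admissible and $l\geq0$, Lemmas 4 and 6 give

$$c_r\le C\,(3/4)^l\,2^{r(m-1)} .$$

Letting $l\to\infty$ shows that $c_r=0$ for both choices of $\Pi$. This proves $(\mathrm I_m)$, and the induction is complete.

### VI. Entropies and relative entropies

By Lemma 3, every polynomial $P$ in the letters has its Gaussian trace. Moreover, $\Psi(P)=\mathcal E_{\mathcal B}P$. The map $\Psi$ preserves $\tau$ in each realization, and $\tau f(h_A)\to\int f\,d\mu$ in probability. Hence the normalized trace of $P$ converges in probability, and not only in expectation.

The limiting spectrum of $Z_r^{aa}$ lies in $[0,L(1+\sqrt x)^2]$, because $\ell_a$ and $\ell'_a$ have norm at most $\sqrt L$. The cutoff $M_n$ may therefore be replaced by any fixed $M$ above this interval. This proves the first two Wishart conditions.

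Return to the untruncated matrices. The measure $\nu$ of Section I, for the pair $Z_r^{aa},Z_r^{bb}$, converges weakly in probability to its Gaussian limit. Indeed, its truncated moments converge and the cutoff affects vanishing mass. By (S3) and

$$z\log(1+z')\le z\log(1+z)+z'\log(1+z'),$$

the functions $z\log z$ and $z\log((1-\eta)z'+\eta)$ are uniformly integrable. Their integrals converge in mean, which completes the proof of Theorem 2.

Now let $s=1$ and $a\ne b$. By (S10), the two limits are free, so the limit of $\nu$ is a product of two Marchenko-Pastur laws. For $x\le1$, this law satisfies [1,2]

$$\int z\log z=\frac x2,\qquad\int\log z=-1-\Big(\frac1x-1\Big)\log(1-x).$$

Letting $\eta\downarrow0$ gives (5). Operator monotonicity of the logarithm gives

$$D(Z\|Z')\ge D(Z\|(1-\eta)Z'+\eta)+\log(1-\eta),$$

which proves the unregulated lower bound.

Conversely, Wishart states satisfy $\mathbb E D(Z_{-j}^{aa}\|1)\to2^{-j-1}$ by the third condition. For $a\ne b$, the first two conditions give $\limsup_n\|Z_{-j}^{ab}\|_1\le2^{-j/2}$. This completes the proof of Theorem 1. ∎

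### VII. Short strings

We prove Theorem 3. Let $\psi$ be a unit superposition of the $\psi_a$ with fixed coefficients, with density $Z_r$ and weights $w_k$. By the Cauchy-Schwarz inequality, $w_k\le\sum_{a,b}w_k^{ab}$.

A random subspace of dimension $l$ retains on average a fraction $\binom lk/\binom Nk$ of the squared norm of an operator of degree $k$. Thus

$$\mathcal P(r):=\|Z_r\|_2^2=\sum_{k\ge0}\binom{n+r}{k}w_k .$$

Complementary subsystems have equal purities, so $\mathcal P(r)=2^r\mathcal P(-r)$ for admissible $r$.

Let $\mathcal L(r)$ be the part of the sum with $k>0.3n$. For $k\le0.3n$ and fixed $r$, the ratio $\binom{n+r}k/\binom nk$ is bounded. Hence (8) gives $\mathcal P(r)=1+\mathcal L(r)+o(1)$. Using $\binom{l-1}k=(1-k/l)\binom lk$, we find for admissible $j\ge1$ that

$$\mathcal L(-j)\le(0.49^j+o(1))\,\mathcal L(j)\le(0.98^j+o(1))\big(1+\mathcal L(-j)\big).$$

So $\mathcal L(-j)$ is bounded. By duality and monotonicity in $r$, every $\mathcal L(r)$ is bounded.

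Let $\lambda$ be the weak limit, on $[0,0.7]$, of the measures $\sum_{0.3n<k\le n}\binom nkw_k\,\delta_{1-k/n}$. The terms with $k\ge(1-\delta)n$ contribute at most $(\delta+o(1))\mathcal L(r+1)$ to $\mathcal L(r)$. It follows that $\lambda(\{0\})=0$ and

$$\lim\mathcal P(r)=\int t^{-r}\,d\hat\lambda(t),\qquad\hat\lambda=\delta_1+\lambda .$$

Duality now reads $\int t^{-r}d\hat\lambda=\int(2t)^rd\hat\lambda$ for admissible $r$. Letting $r\to\infty$ shows that $\hat\lambda$ is supported in $[1/2,1]$.

A finite measure on $[1,2]$ is determined by its moments of one parity. So the images of $\hat\lambda$ under $t\mapsto1/t$ and $t\mapsto2t$ coincide. The first is supported in $\{1\}\cup[1/0.7,2]$ and has mass one at $1$. The second is supported in $[1,1.4]\cup\{2\}$ and has mass one at $2$. Since $1.4<1/0.7$, both equal $\delta_1+\delta_2$.

We conclude that $\|Z_r-1\|_2^2\to2^r$. The bound $D(Z\|1)\le\tau(Z-1)^2$ gives (4a). Polarization with the states $(\psi_a+i^k\psi_b)/\sqrt2$ gives (4b). The last assertion of Theorem 3 follows from

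$$\sum_{k\le0.3n}\binom nk\le2^{0.882n}. \tag{S13}$$

∎

### VIII. The Brownian SYK model

We verify (8) for the evolution (9), with $N$ large. Fix $a,b$ and write $w_k=w_k^{ab}(t)$. This vanishes for odd $k$.

A quartic term anticommutes with an even string exactly when they share one or three fermions. Itô's formula therefore gives

$$\dot w_k=(\mathcal Gw)_k:=b_k^+(w_{k+2}-w_k)+b_k^-(w_{k-2}-w_k),$$

$$b_k^+=\frac{k\binom{N-k}3}{\binom{N-1}3},\qquad b_k^-=\frac{(N-k)\binom k3}{\binom{N-1}3}.$$

Let $k_0$ be the largest even integer not exceeding $0.4N$. For $2\le k\le k_0$,

$$b_k^+\ge0.2k,\qquad\frac{b_k^-}{b_k^+}\le\Big(\frac k{N-k}\Big)^2\le0.7\Big(\frac kn\Big)^2,$$

and $b_2^-=0$. At all times, $w_k\le1$ and $\sum_k\binom Nkw_k=2^n$. In particular, $w_{k_0}\le2^{-0.94n}$.

Let $u$ solve $\dot u=-u(1-u)/50$ with $u(0)=1-1/N$, and put

$$z_k=\max\{u,(k/n)^2\},\qquad f_k=2u\,z_2z_4\cdots z_k .$$

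Then $f_k(0)\ge1$ for $k\le k_0$, and $\dot f_k/f_k\ge-k(1-u)/50$ for almost every $t$. For $2\le k\le k_0-2$,

$$\frac{(\mathcal Gf)_k}{f_k}\le-b_k^+\big[(1-z_{k+2})-0.7(1-z_k)\big].$$

If $u\ge0.64$, the bracket equals $0.3(1-u)$. Otherwise $z_{k+2}\le0.64$ and $z_{k+2}-z_k=O(1/n)$, so the bracket is at least $0.1$. In both cases,

$$(\mathcal Gf)_k\le-\frac{k(1-u)}{50}f_k\le\dot f_k .$$

The comparison principle, with boundary at $k_0$, gives $w_k\le2^{-0.94n}+f_k$ for $2\le k\le k_0$.

For $t\ge200\log N$ we have $u\le Ne^{-t/50}\le N^{-3}$, so $f_k=2u\,(k!!)^2/n^k$. Since $(k!!)^2\le(k+1)!$, it follows that $\binom nkf_k\le2u(k+1)$. Together with (S13), this gives

$$\sum_{1\le k\le0.3n}\binom nkw_k\le2^{-0.05n}+O(1/N).$$

Theorem 4 now follows from Theorems 3 and 1. ∎

---

## References

[1] J. Kudler-Flam, Phys. Rev. Lett. **126**, 171603 (2021), arXiv:2102.05053.

[2] D. N. Page, Phys. Rev. Lett. **71**, 1291 (1993).

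[3] Z. Puchała, Ł. Pawela and K. Życzkowski, Phys. Rev. A **93**, 062112 (2016).

[4] J. Kudler-Flam, V. Narovlansky and S. Ryu, arXiv:2108.00011.

[5] A. Dymarsky, N. Lashkari and H. Liu, arXiv:1611.08764.

[6] T.-C. Lu and T. Grover, arXiv:1709.08784; C. Murthy and M. Srednicki, arXiv:1906.04295.

[7] S. Jindal and P. Hosur, arXiv:2401.13829.

[8] K. Kaneko, E. Iyoda and T. Sagawa, arXiv:1911.10755.

[9] Z.-W. Liu, S. Lloyd, E. Y. Zhu and H. Zhu, JHEP **07** (2018) 041.

[10] Y. He, arXiv:2609.35024; M. Nanda and D. Wang, arXiv:2609.39126.

[11] A. M. Projansky, J. T. Heath and J. D. Whitfield, arXiv:2312.08447; S. Puri, P. S. Tarabunga and P. Sierant, arXiv:2609.25458.

[12] S.-K. Jian and B. Swingle, arXiv:2011.08158.

[13] P. Shor and R. Laflamme, Phys. Rev. Lett. **78**, 1600 (1997); E. M. Rains, IEEE Trans. Inf. Theory **44**, 1388 (1998).

[14] W. Zhang, Z. Han and X. Zhang, arXiv:2612.44297.

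[15] M. Ippoliti and D. M. Long, arXiv:2509.04410.

[16] A. Weil, Proc. Natl. Acad. Sci. USA **34**, 204 (1948).

[17] P. Saad, S. H. Shenker and D. Stanford, arXiv:1806.06840.

[18] W. Brown and O. Fawzi, Commun. Math. Phys. **340**, 867 (2015).

[19] R. Feng, G. Tian and D. Wei, Peking Math. J. **2**, 41 (2019).

[20] M. Nussbaum and A. Szkoła, Ann. Statist. **37**, 1040 (2009).

[21] A. Buchholz, Math. Ann. **319**, 1 (2001).

[22] R. Speicher, Mem. Amer. Math. Soc. **132**, no. 627 (1998).

[23] D. Shlyakhtenko, Int. Math. Res. Not. **1996**, 1013; J. Funct. Anal. **166**, 1 (1999).

[24] A. Nica, D. Shlyakhtenko and R. Speicher, Int. Math. Res. Not. **2002**, 1509.
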